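# Neural network SDE models with stable noise: the exact drift accuracy needed without a uniform Lipschitz bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article we determine how far the hypotheses of the convergence theorem for LDE-Net, the Lévy-driven network model of Yang, Gao, Lu, Duan and Liu, can be relaxed. That theorem needs drift networks that converge locally in $L^2$ and share one Lipschitz constant. We remove the common constant, for rotationally invariant $\alpha$-stable noise with $1<\alpha<2$, dimension $d\ge3$ and a Lipschitz target drift. First, for a random input with a density, local $L^p$ convergence of the drifts guarantees convergence of the paths in probability if and only if $p>\alpha/(\alpha-1)$. Second, we construct two-layer ReLU networks that tend to zero locally in the critical space $L^{\alpha/(\alpha-1)}$, hence in $L^2$, while their output tends to infinity in probability for every input. Finally, for a fixed input the exact condition is $p\ge(d-1)/(\alpha-1)$. The results concern the continuous dynamics, and pass to the Euler scheme when its step is small enough for the network in use.

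## 1 Introduction

A neural stochastic differential equation is specified by its coefficients but used through its paths. It is therefore important to know in which sense a learned drift has to be accurate. Kong et al. [2] introduced SDE-Net, a model driven by Brownian motion. Yang et al. [1] replace this noise by an $\alpha$-stable Lévy motion and call the resulting model LDE-Net. They prove that its paths converge in probability when the drift networks converge locally in $L^2$ and are uniformly Lipschitz. The second hypothesis serves to turn $L^2$ convergence into locally uniform convergence, but ordinary training does not enforce it. For Brownian noise and an input with a density, Girsanov's theorem shows that it is unnecessary (Remark 3). This argument is not available for stable noise.

On the theoretical side, stable SDEs with integrable drifts have a long history, organized around the scaling exponent $d/(\alpha-1)$. Podolynny and Portenko [3] treat $L^p$ drifts with $p>d/(\alpha-1)$, and Bogdan and Jakubowski [4] obtain heat kernel bounds in the larger Kato class. Butkovsky and Gallay [5] prove tightness and identify the limits when smooth drifts converge in a Lebesgue space. For time-independent drifts their condition is again $p>d/(\alpha-1)$. Kinzebulatov and Madou [6] and Kinzebulatov and Yue [7] reach scaling-critical drifts, and Chen and Zhang [8] treat supercritical drifts that are divergence free. Galeati and Ling [9] give stability estimates in the Brownian case. These works allow a singular limiting drift. Our limit is Lipschitz, as in [1], but the error is small only in a supercritical norm and has no further structure. To our knowledge, the exponents for this problem have not been determined before.

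Several of our tools are borrowed. The majorants in Section 3 use the iteration of Rubio de Francia [10] and the maximal function weights of Coifman and Rochberg [11], in the manner of Chiarenza and Frasca [12]. The gradient bound is an interpolation of Hedberg's type [13]. Gaining one dimension by choosing a good sphere is known for second-order equations, from work of Kontovourkis and of Bella and Schäffner [14]. Albritton and Dong [15] review this idea and give counterexamples that are singular along a line. Periodic arrays of small targets are familiar from the crushed ice problem [16].

Section 2 describes the model. Section 3 proves convergence, Section 4 constructs the examples, and Section 5 discusses consequences and limitations.

We make three contributions, all for rotationally invariant noise, $1<\alpha<2$, $d\ge3$ and Lipschitz targets. First, for inputs with a density, every $p>\alpha/(\alpha-1)$ is enough, and the constant in the underlying estimate does not depend on the dimension. Second, a hierarchical construction shows that convergence can fail for all inputs at $p=\alpha/(\alpha-1)$. Since this exponent exceeds $2$, the $L^2$ hypothesis of [1] does not suffice by itself. Third, for a fixed input the threshold is $(d-1)/(\alpha-1)$, and here the endpoint is admissible, with a linear error bound. Theorem 4.4 collects both equivalences.

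## 2 Methods

### 2.1 The $\alpha$-stable Lévy Motion

Throughout, $d\ge3$, $1<\alpha<2$ and $T>0$. We write
$$\beta=\alpha-1,\qquad \alpha'=\frac{\alpha}{\beta},\qquad p_*=\frac{d-1}{\beta},$$
so that $2<\alpha'<p_*$. Positive constants $c,C$ may change from line to line.

Let $L$ be the Lévy process in $\mathbb R^d$ with $\mathbb E e^{i\xi\cdot L_t}=e^{-t|\xi|^\alpha}$. Its generator is $\mathcal L=-(-\Delta)^{\alpha/2}$, its Lévy measure is $c|y|^{-d-\alpha}dy$, and its semigroup is $P_t$. The density $\pi_t$ of $L_t$ is radially decreasing and satisfies (see [4])
$$\pi_t(x)\asymp t\,(t^{1/\alpha}+|x|)^{-d-\alpha},\qquad |\nabla\pi_t|\le Ct^{-1/\alpha}\pi_t. \tag{2.1}$$
Hence the probability density $G=\int_0^\infty e^{-t}\pi_t\,dt$ has $\nabla G\in L^1$, and
$$G(x)\le C|x|^{\alpha-d},\qquad |\nabla G(x)|\le C|x|^{\beta-d},\qquad G(x)\ge c|x|^{\alpha-d}\ \text{ if }|x|\le2. \tag{2.2}$$

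We also need a gradient bound that does not depend on $d$. In law, $L_t=\sqrt{2S_t}\,\mathcal N$, where $S$ is the $\alpha/2$-stable subordinator and $\mathcal N$ is an independent standard Gaussian vector. For bounded $w\ge0$ and a unit vector $\mathbf e$, differentiating the Gaussian density gives
$$\mathbf e\cdot\nabla P_tw(x)=\mathbb E\big[w(x+L_t)\,(\mathbf e\cdot\mathcal N)(2S_t)^{-1/2}\big].$$
All negative moments of $S_1$ are finite, so Hölder's inequality yields
$$|\nabla P_tw|\le C_{\alpha,s}\,t^{-1/\alpha}\,(P_t(w^s))^{1/s},\qquad s>1. \tag{2.3}$$

### 2.2 LDE-Net without a Uniform Lipschitz Bound

For a Lipschitz map $b:\mathbb R^d\to\mathbb R^d$, let $X^{b,x}$ be the solution of
$$X_t=x+\int_0^tb(X_r)\,dr+L_t.$$
We call $x$ the input. Random inputs are always independent of $L$. A two-layer ReLU network of width $m$ is a map
$$f_m(x)=\sum_{i=1}^m\mathbf a_i(\mathbf w_i\cdot x+c_i)_+,\qquad \mathbf a_i,\mathbf w_i\in\mathbb R^d,\quad c_i\in\mathbb R.$$
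Each network is Lipschitz, but we assume no bound uniform in $m$. We ask whether $f_m\to f$ in $L^p_{\rm loc}$ implies
$$\sup_{t\le T}|X^{f_m,x}_t-X^{f,x}_t|\longrightarrow0\quad\text{in probability}. \tag{2.4}$$

**Remark 1.** LDE-Net is the Euler scheme for this equation. For a fixed Lipschitz drift, the scheme converges in probability in the uniform norm, uniformly over bounded inputs [1, Lemma 3.2]. So there are $\Delta_m>0$ such that, for $\Delta t\le\Delta_m$ and $|x|\le m$, it stays within $1/m$ of $X^{f_m,x}$ with probability at least $1-1/m$. Our convergence and divergence statements thus hold for the scheme with such steps. The diffusion coefficient of LDE-Net is set to one here and restored in Remark 2.

## 3 Theoretical Analysis

This section proves the two sufficient conditions. Lemma 3.2 bounds the path error by the potential of a suitable majorant of the drift error. A first majorant gives Proposition 3.3, which covers random inputs. At a fixed input the potential need not be small. Lemmas 3.4 and 3.5 show that, for a second majorant, it is small on average when the process leaves a well-chosen ball. This gives Proposition 3.6, and Theorem 3.7 follows by localization.

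We first state the classical results that we use. Let $\langle\phi\rangle_{x,\ell}$ be the average of $\phi$ over the ball $B(x,\ell)$. Put $M\phi(x)=\sup_{\ell>0}\langle|\phi|\rangle_{x,\ell}$ and $P_*\phi=\sup_{t>0}P_t|\phi|$.

**Theorem 3.1.** *Let $1<s<\infty$ and $0<\vartheta<1$.*

*(i) (Stein [17, Chapter III].) $\|P_*\phi\|_s\le B_s\|\phi\|_s$, where $B_s\ge1$ depends only on $s$.*

*(ii) (Hardy–Littlewood, Kolmogorov.) $M$ is bounded on $L^s$. If $\phi\ge0$ is supported in $B(x,2\ell)$, then $\langle(M\phi)^\vartheta\rangle_{x,\ell}\le C_{d,\vartheta}\langle\phi\rangle_{x,2\ell}^\vartheta$.*

*(iii) (Coifman–Rochberg [11].) If $\phi$ is bounded and $W=(M\phi)^\vartheta$, then $MW\le C_{d,\vartheta}W$ almost everywhere.*

**Assumption 1.** *The map $f$ is bounded and $K$-Lipschitz, $u$ is Lipschitz with compact support, and $b=f+u$.*

This assumption is in force through Proposition 3.6. No constant will depend on $u$. Define
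$$\mathcal E(x)=\mathbb E\Big[1\wedge\sup_{t\le T}|X_t^{b,x}-X_t^{f,x}|\Big].$$
Gronwall's inequality, applied with the Lipschitz constant of $f$ alone, gives
$$\sup_{t\le T}|X_t^{b,x}-X_t^{f,x}|\le e^{KT}\sup_{t\le T}\Big|\int_0^tu(X_r^{b,x})\,dr\Big|. \tag{3.1}$$

**Definition.** A bounded Borel function $w\ge0$ is an *$A$-weight* if $|\nabla P_tw|\le At^{-1/\alpha}w$ almost everywhere for all $t>0$. Its *potential* is $U=G*w$.

The potential belongs to $C_b^1$ and solves $\mathcal LU=U-w$ in distributions. Convolving the defining inequality with $G$ gives $|\nabla P_tU|\le At^{-1/\alpha}U$. Since $U=\int_0^te^{-r}P_rw\,dr+e^{-t}P_tU$, we have
$$|\nabla U|\le A(\alpha't^{1/\alpha'}w+t^{-1/\alpha}U).$$
Take $t=U/w$, or pass to a limit if $U$ or $w$ vanishes. With $A_1=A(\alpha'+1)$, this gives
$$|\nabla U|\le A_1w^{1/\alpha}U^{1/\alpha'}\quad\text{a.e.} \tag{3.2}$$

**Lemma 3.2.** *Let $w$ be an $A$-weight with potential $U$, and let $q>1$, $\delta>0$. Suppose that*
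$$|u|^q\le w\quad\text{and}\quad |u|\,|\nabla U|\le w/4\qquad\text{a.e. on }\{U\le\delta\}. \tag{3.3}$$
*Then, for every $x$,*
$$\mathbb E\Big[1\wedge\int_0^T|u(X_t^{b,x})|\,dt\Big]\le C\,U(x)^{1/q},$$
*where $C$ depends only on $\alpha,A,q,\delta,T$ and $\|f\|_\infty$.*

*Proof.* Write $X=X^{b,x}$. The measure $\nu=\mathbb E\int_0^\infty e^{-t}\delta_{X_t}\,dt$ satisfies
$$\nu=G(\cdot-x)-\operatorname{div}(G*(b\nu)),$$
by Dynkin's formula for $G*\phi$ with $\phi\in C_c^\infty$. Since $\nabla G\in L^1$, the measure $\nu$ has a density. Thus $X$ spends no time in a Lebesgue null set. By mollification and dominated convergence, Dynkin's formula therefore holds for $U$, with $\mathcal LU=U-w$.

By (3.2) and Young's inequality, $|f||\nabla U|\le w/4+CU$. Together with (3.3), this gives a constant $\lambda>0$ such that
$$\mathcal LU+b\cdot\nabla U\le\lambda U-w/2\qquad\text{a.e. on }\{U\le\delta\}.$$
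Stop $e^{-\lambda t}U(X_t)$ at $\zeta\wedge T$, where $\zeta=\inf\{t\ge0:U(X_t)>\delta\}$. We obtain
$$\delta\,\mathbb P(\zeta\le T)+\frac12\,\mathbb E\int_0^{\zeta\wedge T}w(X_t)\,dt\le e^{\lambda T}U(x).$$
By Hölder's inequality and (3.3), the expectation in the statement is at most
$$\mathbb P(\zeta\le T)^{1/q}+T^{1-1/q}\Big(\mathbb E\int_0^{\zeta\wedge T}w(X_t)\,dt\Big)^{1/q}.$$
The last two displays prove the lemma. ∎

**Proposition 3.3.** *If $\alpha'<p<\infty$, then $\|\mathcal E\|_p\le C\|u\|_p$. The constant depends only on $\alpha,p,T,K$ and $\|f\|_\infty$, and not on $d$.*

*Proof.* Put $s=(p/\alpha')^{1/2}>1$ and $\phi=|u|^{s\alpha'}$. Define $w\ge0$ by
$$w^s=\sum_{j\ge0}(2B_s)^{-j}P_*^j\phi,$$
where $P_*^j$ is the $j$-th iterate. Then $w$ is bounded, $w\ge|u|^{\alpha'}$, and $P_t(w^s)\le2B_sw^s$. By (2.3), $w$ is an $A$-weight with $A=A(\alpha,p)$. By (3.2),
$$|u||\nabla U|\le A_1\,w\,U^{1/\alpha'}.$$
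So (3.3) holds with $q=\alpha'$ and $\delta=(4A_1)^{-\alpha'}$. Lemma 3.2 and (3.1) give $\mathcal E\le CU^{1/\alpha'}$. Finally, Theorem 3.1(i) gives $\|w^s\|_s\le2\|\phi\|_s$, and therefore
$$\|U^{1/\alpha'}\|_p\le\|w\|_{p/\alpha'}^{1/\alpha'}\le2\|u\|_p.\qquad∎$$

From now on, constants may depend on $d$. The next lemma uses the fact that no drift can prevent a large jump from leaving a small ball.

**Lemma 3.4.** *Let $0<r\le1$, and let $\tau$ be the exit time of $X=X^{b,x}$ from the open ball $B=B(x,r)$. Then $\mathbb E\tau\le Cr^\alpha$ and*
$$\mathbb E\sup_{t\le\tau}\Big|\int_0^tu(X_s)\,ds\Big|\le C(1+\|f\|_\infty)\,r.$$
*If $U\ge0$ is continuous and $MU\le AU$ everywhere, then*
$$\mathbb EU(X_\tau)\le(1+CA)\sup_{\partial B}U.$$

*Proof.* The time $\tau$ is at most the time of the first jump of $L$ larger than $2r$. Hence $\mathbb E\tau\le Cr^\alpha$. Before $\tau$, the process $L$ equals the martingale $\widetilde L$ obtained by deleting those jumps. Doob's inequality gives
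$$\mathbb E\sup_{t\le\tau}|\widetilde L_t|^2\le Cr^{2-\alpha}\,\mathbb E\tau\le Cr^2.$$
For $t<\tau$, the equation gives $|\int_0^tu(X_s)ds|\le r+|\widetilde L_t|+\|f\|_\infty\tau$. The integral is continuous in $t$, so its stated bound follows.

For the last assertion, take $x'\in B$ at distance $\ell$ from $\partial B$, and let $z$ be a nearest boundary point. For $y\notin B$ we have $|y-x'|\ge(\ell+|y-z|)/3$. Hence
$$\int_{B^c}\frac{U(y)\,dy}{|y-x'|^{d+\alpha}}\le C\ell^{-\alpha}MU(z)\le CA\Big(\sup_{\partial B}U\Big)\int_{B^c}\frac{dy}{|y-x'|^{d+\alpha}}.$$
The last step holds because $B^c$ contains a half-space at distance $\ell$ from $x'$. For $\phi\ge0$, the compensation formula reads
$$\mathbb E[\phi(X_\tau);X_\tau\notin\overline B]=c\,\mathbb E\int_0^\tau\!\!\int_{B^c}\frac{\phi(y)\,dy}{|y-X_t|^{d+\alpha}}\,dt.$$
Applying it to $\phi=U$ and to $\phi=1$ gives $\mathbb E[U(X_\tau);X_\tau\notin\overline B]\le CA\sup_{\partial B}U$. On the remaining event, $X_\tau\in\partial B$. ∎

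**Lemma 3.5.** *Fix $1<q<\min\{4/3,\,p_*-1\}$. There are positive constants $A,\delta,\varepsilon_0,C$, depending only on $d,\alpha,q$, with the following property. If $0<\varepsilon:=\|u\|_{p_*}\le\varepsilon_0$, then some $A$-weight satisfies (3.3), and its potential satisfies $MU\le AU$ everywhere. Moreover, for each $x_0$ there is $r\in(0,\varepsilon)$ such that*
$$\sup_{\partial B(x_0,r)}U\le C\varepsilon^q.$$

*Proof.* Write $p=p_*$. Fix $1<\gamma<d-\alpha$, which is possible because $d\ge3$. Let $\eta\in(0,1]$ be a number to be chosen in Step 3. The constants in Steps 1 and 2 do not depend on it.

*Step 1: removing the concentration set.* Let
$$F=\Big\{x:\int_{B(x,\ell)}|u|^p>\eta^p\ell\ \text{ for some }\ell>0\Big\}.$$
The radii occurring here are bounded above. They are also bounded away from zero, since $u$ is bounded. Vitali's lemma therefore covers $F$ by finitely many balls $B(x_i,r_i)$ with
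$$\sum_ir_i\le5(\varepsilon/\eta)^p. \tag{3.4}$$

Put $v=\eta^{-1}|u|\mathbf 1_{F^c}$. If $B(x,\ell)$ contains a point $z\notin F$, it lies in $B(z,2\ell)$. So $\int_{B(x,\ell)}v^p\le2\ell$ for every ball. Since $\beta p=d-1$ and $p>2$, it follows that $\langle v^2\rangle_{x,\ell}\le C\ell^{-2\beta}$.

Set $W=(M(v^2))^{q/2}$. Then $W$ is bounded, $v^q\le W$ a.e., and
$$\langle W\rangle_{x,\ell}\le C\min\{W(x),\,\ell^{-\beta q}\}. \tag{3.5}$$
The first bound holds for a.e. $x$ by Theorem 3.1(iii). The second holds for every $x$. Indeed, Theorem 3.1(ii) handles the part of $v^2$ in $B(x,2\ell)$, and the maximal function of the rest is at most $C\ell^{-2\beta}$ on $B(x,\ell)$.

For $\phi\ge0$, the estimates (2.2) imply
$$G*\phi(x)\le C\int_0^\infty\ell^{\alpha-1}\langle\phi\rangle_{x,\ell}\,d\ell,\qquad |\nabla G*\phi(x)|\le C\int_0^\infty\ell^{\beta-1}\langle\phi\rangle_{x,\ell}\,d\ell. \tag{3.6}$$
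Inserting (3.5) and using $q>1$, we get $|\nabla G*W|\le CW^{1-1/q}$. Thus
$$v\,|\nabla G*W|\le CW\quad\text{a.e.} \tag{3.7}$$

*Step 2: a weight for each ball.* Put
$$\rho_i=r_i+|x-x_i|,\qquad \Xi_i=\rho_i^{\beta q}W,\qquad \omega_i=\rho_i^{-\gamma-\alpha}(1+\Xi_i).$$
The function $\omega_i$ is bounded, because $\beta q<\alpha$. Dropping the index, we have for a.e. $x$
$$\langle\omega\rangle_{x,\ell}\le\begin{cases}C\rho^{-\gamma-\alpha}\big(1+\min\{\Xi,(\rho/\ell)^{\beta q}\}\big),&\ell\le\rho/2,\\ C\ell^{-\gamma-\alpha},&\ell>\rho/2,\end{cases}$$
where $\rho$ and $\Xi$ are evaluated at $x$.

The first line follows from (3.5), since $\rho$ is 1-Lipschitz. For the second, note that $B(x,\ell)\subset\{\rho\le3\ell\}$. The shell $\{\ell'/2<\rho\le\ell'\}$ lies in $B(x_i,\ell')$, so by (3.5) the integral of $\omega$ over it is at most $C(\ell')^{d-\gamma-\alpha}$. Now sum over $\ell'=3\ell\,2^{-j}$, $j\ge0$, using $\gamma+\alpha<d$.

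These bounds and (3.6) give, almost everywhere,
$$M\omega\le C\omega,\qquad G*\omega\le C\rho^{-\gamma},\qquad|\nabla G*\omega|\le C\rho^{-\gamma-1}(1+\Xi^{1-1/q}). \tag{3.8}$$
Since $v\le\rho^{-\beta}\Xi^{1/q}$, we conclude that
$$v\,|\nabla G*\omega|\le C\rho^{-\gamma-\alpha}(\Xi^{1/q}+\Xi)\le C\omega. \tag{3.9}$$

*Step 3: the sum.* Let $w=W+\sum_ir_i^\gamma\omega_i$ and $U=G*w$. Then $Mw\le Cw$ a.e., and convolution gives $MU\le CU$ everywhere. By (2.1), $|\nabla P_tw|\le Ct^{-1/\alpha}Mw$, so $w$ is an $A$-weight.

Almost everywhere outside $F$ we have $|u|^q\le w$. There, (3.7) and (3.9) also give $|u||\nabla U|\le C\eta w$. Fix $\eta$ with $C\eta\le1/4$. Then choose $\varepsilon_0\le1$ so that the sum in (3.4) is at most one.

On $B(x_i,r_i)$ we have $w\ge cr_i^{-\alpha}$. The lower bound in (2.2) therefore gives $U\ge c$ on that ball. For a sufficiently small fixed $\delta$, the set $\{U\le\delta\}$ is thus disjoint from $F$. This proves (3.3).

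*Step 4: a good sphere.* We have $p\alpha/d=\alpha'(d-1)/d>4/3>q$. By (2.2), $G$ then belongs to the dual of $L^{p/q}$, so
$$\|G*W\|_\infty\le C\|W\|_{p/q}\le C\varepsilon^q.$$
By (3.8) and continuity, $U\le C\varepsilon^q+C\sum_i(r_i/\rho_i)^\gamma$ everywhere. On $\partial B(x_0,r)$ we have $\rho_i\ge r_i+\big|r-|x_i-x_0|\big|$. Since $\gamma>1$,
$$\int_0^\infty\sup_{\partial B(x_0,r)}\sum_i(r_i/\rho_i)^\gamma\,dr\le C\sum_ir_i\le C\varepsilon^p.$$
For some $r\in(0,\varepsilon)$, the integrand is at most $C\varepsilon^{p-1}\le C\varepsilon^q$. ∎

**Proposition 3.6.** *We have $\sup_x\mathcal E(x)\le C\|u\|_{p_*}$, where $C$ depends only on $d,\alpha,T,K$ and $\|f\|_\infty$.*

*Proof.* Since $\mathcal E\le1$, we may assume $0<\varepsilon=\|u\|_{p_*}\le\varepsilon_0$. Take $U$ and $r$ from Lemma 3.5 with $x_0=x$. Split the integral in (3.1) at the exit time $\tau$ from $B(x,r)$. Lemma 3.4 controls the first part. The strong Markov property and Lemma 3.2 control the second. Using Jensen's inequality and then Lemma 3.4 again, we get
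$$\mathcal E(x)\le Cr+C\big(\mathbb EU(X^{b,x}_\tau)\big)^{1/q}\le C\varepsilon.\qquad∎$$

We can now drop Assumption 1 and state the convergence theorem.

**Theorem 3.7.** *Let $f$ and all $f_m$ be Lipschitz, with no common constant, and let $f_m\to f$ in $L^p_{\rm loc}$.*

*(i) If $p>\alpha'$, then (2.4) holds for every random input with a density.*

*(ii) If $p\ge p_*$, then (2.4) holds for every input.*

*Proof.* We may assume $p<\infty$. Let $\chi\in C_c^\infty$ equal one on $B(0,\varrho+2)$. Assumption 1 holds for $\chi f$ and $u=\chi(f_m-f)$. Let $\mathcal E_m$ be the corresponding error.

In case (i), Proposition 3.3 gives $\mathcal E_m\to0$ in $L^p$. Since $\mathcal E_m\le1$, its integral against any probability density tends to zero. In case (ii), Proposition 3.6 gives $\mathcal E_m\to0$ uniformly. So (2.4) holds for the truncated drifts.

Suppose that $\sup_{t\le T}|X^{f,x}_t|\le\varrho$ and that the two truncated solutions stay within distance one. Then both coincide with the untruncated solutions. Letting $\varrho\to\infty$ completes the proof. ∎

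**Remark 2.** In [1], the noises are $g_m(x)L$ and $g(x)L$, with scalar coefficients frozen at the input. Theorem 3.7 remains true if these are Borel functions with $g_m(x)\to g(x)\ne0$ for every $x$. Indeed, a time change turns a constant intensity $g$ into one, the drift into $|g|^{-\alpha}b$, and the horizon into $|g|^\alpha T$. The weights built for $\Sigma^\alpha u$ satisfy (3.3) for all $|g|^{-\alpha}u$ with $\Sigma^{-1}\le|g|\le\Sigma$. Hence both propositions hold with $\mathcal E$ replaced by its supremum over these intensities. Finally, changing $g_m(x)$ to $g(x)$ in the equation with drift $f$ costs at most $e^{KT}|g_m(x)-g(x)|\sup_{t\le T}|L_t|$. Now let $m\to\infty$ and then $\Sigma\to\infty$.

## 4 Examples

We now show that neither range in Theorem 3.7 can be enlarged. The target drift is $f=0$. Put $k=d-1>\alpha$, write $x=(x^1,x')\in\mathbb R\times\mathbb R^k$, and consider drifts
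$$b(x)=\big(v(x'),h(x')\big),\qquad v\ge0.$$
The last $k$ coordinates $Z$ of the solution satisfy a closed equation, and they determine the first:
$$dZ_t=h(Z_t)\,dt+dL'_t,\qquad X_T^1=x^1+L_T^1+\int_0^Tv(Z_t)\,dt. \tag{4.1}$$
Here $L'$ is the rotationally invariant stable process in $\mathbb R^k$. In this section $\mathcal L$ denotes its generator.

### 4.1 Example 1: Divergence at a fixed input

The field $h$ will hold $Z$ in a very small ball, on which $v$ is large. Fix a smooth $\chi$ with $\mathbf 1_{B(0,1)}\le\chi\le\mathbf 1_{B(0,2)}$. For small $R>0$, put
$$\Lambda=\log(1/R),\qquad r=R^{1+2p_*},\qquad t_R=R^\alpha\Lambda^{-2},$$
and define the *trap*
$$h_R(z)=-\Lambda^2\chi(z/R)\frac{z}{(r^2+|z|^2)^{\alpha/2}},\qquad v_R(z)=R^{-2}\chi(z/r).$$
We have $|h_R(z)|\le\Lambda^2|z|^{-\beta}$ and $R^{-2p}r^k\le R^k$ for $p\le p_*$. Therefore
$$\int_{\mathbb R^k}\big(|h_R|^p+v_R^p\big)\le C_p\Lambda^{2p}R^{k-\beta p},\qquad1\le p<p_*. \tag{4.2}$$

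**Lemma 4.1.** *Let $h$ be bounded and Lipschitz, with $h=h_R$ on $B(0,R)$. If $|Z_0|\le R/\Lambda$, then*
$$\mathbb P\Big(\int_0^{t_R}v_R(Z_t)\,dt\ge\frac{R^{\alpha-2}}{2\Lambda^2}\Big)\ge1-\frac C\Lambda.$$

*Proof.* A jump larger than $R$ occurs before $t_R$ with probability at most $C\Lambda^{-2}$. We may therefore delete these jumps. Let $\widetilde{\mathcal L}$ be the generator of the remaining noise.

Let $\phi(z)=(r^2+|z|^2)^{\alpha/2}$. Its Hessian is bounded by $C(r^2+|z|^2)^{\alpha/2-1}$. Integrating along a segment and using $\alpha>1$ gives
$$|\phi(z+y)+\phi(z-y)-2\phi(z)|\le C\min\{r^{\alpha-2}|y|^2,|y|^\alpha\}.$$
Hence $\widetilde{\mathcal L}\phi\le C(1+\log(R/r))\le C\Lambda$. On $B(0,R)$ we also have
$$h\cdot\nabla\phi=-\alpha\Lambda^2\frac{|z|^2}{r^2+|z|^2}\le-\frac{\Lambda^2}2\mathbf 1_{\{|z|\ge r\}}.$$
Let $\tau$ be the exit time from $B(0,R)$. Dynkin's formula gives
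$$R^\alpha\,\mathbb P(\tau\le t_R)+\frac{\Lambda^2}2\,\mathbb E\int_0^{\tau\wedge t_R}\mathbf 1_{\{|Z_t|\ge r\}}dt\le C(R/\Lambda)^\alpha+C\Lambda t_R\le\frac{CR^\alpha}\Lambda.$$
So $\mathbb P(\tau\le t_R)\le C/\Lambda$, and the expected integral is at most $Ct_R/\Lambda$. By Markov's inequality, with probability at least $1-C/\Lambda$ the process spends at least half of $[0,t_R]$ in $B(0,r)$. There $v_R=R^{-2}$. ∎

Let $R\to0$. By (4.2), the drifts $(v_R(x'),h_R(x'))$ tend to zero in $L^p_{\rm loc}(\mathbb R^d)$ for all $p<p_*$. By (4.1) and Lemma 4.1, $X_T^1\to+\infty$ in probability for the input $x=0$.

### 4.2 Example 2: Divergence at all inputs for the critical exponent

To affect every input, we need traps that are found quickly from everywhere. At $p=\alpha'$, the cost (4.2) of a trap is $R^{k-\alpha}$ times a power of $\Lambda$. This exceeds the order $R^{k-\alpha}$ of its capacity, so a plain array of these traps is too expensive.

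We instead place the traps at the leaves of a tree of balls and add a weak attraction, of relative strength $\theta$, at every node. For a free parameter $\kappa_0$, the hitting time will be $O(\kappa_0/\theta)$ and the cost $O(\theta^{\alpha'-1}/\kappa_0)$. Both can be made small because $\alpha'>2$.

**Proposition 4.2.** *For every $\varepsilon>0$ there are $R\in(0,\varepsilon)$, $a\in(0,1]$, a locally finite set $\mathcal Z\subset\mathbb R^k$ and a smooth field $h$ with the following properties. Both $\mathcal Z$ and $h$ are $a\mathbb Z^k$-periodic.*

*(i) The balls $B(z,2R)$, $z\in\mathcal Z$, are disjoint, and $h=h_R(\cdot-z)$ on each of them.*

*(ii) With $v=\sum_{z\in\mathcal Z}v_R(\cdot-z)$, the mean of $|h|^{\alpha'}+v^{\alpha'}$ over a period is at most $\varepsilon$.*

*(iii) From every starting point, the first time $\tau$ at which $Z$ enters $\bigcup_{z\in\mathcal Z}\overline B(z,R/\Lambda)$ satisfies $\mathbb E\tau\le\varepsilon$.*

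*Proof.* We choose a large integer $n$, then a small $\theta\in(0,1/4]$, and then a large integer $N$. The constants $c,c_0,c_1,C$ depend only on $k$ and $\alpha$. In this proof $x$ denotes a point of $\mathbb R^k$.

*Step 1: the tree.* Define $s$ and $\sigma$ by
$$ns^{k-\alpha}=1-\theta,\qquad\sigma=n^{1/k}s.$$
Both tend to zero as $n\to\infty$, uniformly in $\theta$. Define lengths, masses and potential heights by
$$\ell_j=a\sigma s^j,\qquad Q_j=a^k\Big(\frac{1-2\theta}n\Big)^j,\qquad\kappa_j=Q_j\ell_j^{\alpha-k}.$$
Choose $a$ so that $\kappa_0=a^\alpha\sigma^{\alpha-k}=\theta^{\alpha'/2}$. Then $a\le1$, and
$$\frac12\le\frac{\kappa_{j+1}}{\kappa_j}=\frac{1-2\theta}{1-\theta}\le1-\theta. \tag{4.3}$$

Fix a set $\mathcal Y\subset B(0,1/2)$ of $n$ points with mutual distances at least $c_1n^{-1/k}$. A *cell* of generation $j$ is a ball $B(z,4\ell_j)$. The cells of generation $0$ are centered at the points of $a\mathbb Z^k$. For $j<N$, a cell with center $z$ has $n$ children of generation $j+1$, centered at the points of $z+\ell_j\mathcal Y$.

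Take $n$ so large that $\sigma\le\min\{1,c_1\}/16$. The children then lie in $B(z,\ell_j)$, and their radii are at most a quarter of the separation of their centers. Let $\mathcal Z$ be the set of centers of generation $N$, and put $R=\ell_N$.

Fix a smooth probability density $\psi$ supported in $\{2<|x|<3\}$. Define a smooth periodic function $\mu\ge0$ as the sum of the following terms.

* Each cell of generation $j<N$, with center $z$, contributes $2\theta Q_j\ell_j^{-k}\psi((x-z)/\ell_j)$. This term is supported in the *shell* $\{2\ell_j<|x-z|<3\ell_j\}$.
* Each $z\in\mathcal Z$ contributes $Q_N\ell_*^{-k}\psi((x-z)/\ell_*)$, where $\ell_*=R/(6\Lambda)$. This term is supported in $B(z,R/(2\Lambda))$.

By backward induction, each cell of generation $j$ contains mass $Q_j$. In particular, $\mu$ has mean one. Let $\Phi$ be the smooth periodic function of mean zero with
$$\mathcal L\Phi=1-\mu.$$

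*Step 2: the size of $\Phi$.* For a bounded set $D$, let
$$V_D(x)=c_{k,\alpha}\int_D|x-y|^{\alpha-k}\mu(y)\,dy,$$
where $c_{k,\alpha}|x|^{\alpha-k}$ is the fundamental solution of $-\mathcal L$. The periodic Green function $\sum_{\xi\in\mathbb Z^k\setminus\{0\}}|2\pi\xi|^{-\alpha}e^{2\pi i\xi\cdot x}$ differs from this fundamental solution by a function that is smooth on $(-1,1)^k$ (see [18, Chapter VII, §2]).

Let $D_0$ be the cell of generation $0$ at the origin. Its radius is at most $a/4$ and its mass is $a^k$. Rescaling gives, on $[-a/2,a/2]^k$,
$$|\Phi-V_{D_0}|\le Ca^\alpha\le C\kappa_0,\qquad|\nabla(\Phi-V_{D_0})|\le Ca^\beta=C\sigma^{k-\beta}\frac{\kappa_0}{\ell_0}. \tag{4.4}$$

Fix $x$ in this cube. Successively, let $D_{j+1}$ be a child of $D_j$ whose center is nearest to $x$. If $x$ belongs to a cell of generation $j$, that cell is $D_j$. For $i\ge2$, a volume count shows that the $i$-th nearest child of $D_j$ lies at distance at least $c(i/n)^{1/k}\ell_j$ from $x$. Each child has mass at most $Q_j/n$, and
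$$\frac1n\sum_{i=1}^n(i/n)^{\gamma/k-1}\le C\qquad\text{for }\gamma\in\{\alpha,\beta\}.$$
The shell of $D_j$ contributes at most $C\theta\kappa_j$ to the potential and $C\theta\kappa_j/\ell_j$ to its gradient. Consequently,
$$V_{D_j\setminus D_{j+1}}(x)\le C\kappa_j,\qquad|\nabla V_{D_j\setminus D_{j+1}}(x)|\le C\kappa_j/\ell_j. \tag{4.5}$$
Also $V_{D_N}\le C\kappa_N\Lambda^{k-\alpha}$. Summing and using (4.3), we obtain
$$\|\Phi\|_\infty\le C\kappa_0\big(\theta^{-1}+(1-\theta)^N\Lambda^{k-\alpha}\big). \tag{4.6}$$

*Step 3: the direction of $\nabla\Phi$.* Let $x\in D_j$, and let $z\ne x$ be the center of $D_j$. By (4.3), $\kappa_i/\ell_i\le2s\,\kappa_{i+1}/\ell_{i+1}$. Thus (4.4) and (4.5) give
$$|\nabla(\Phi-V_{D_j})(x)|\le C(\sigma^{k-\beta}+s)\,\kappa_j/\ell_j. \tag{4.7}$$

Put $\mathbf e=(z-x)/|z-x|$. If $|y-z|\le|x-z|/2$, then
$$\mathbf e\cdot\nabla_x|x-y|^{\alpha-k}=(k-\alpha)\frac{\mathbf e\cdot(y-x)}{|x-y|^{k-\alpha+2}}\ge c|x-z|^{\beta-k}.$$
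We apply this in two situations.

* If $j<N$ and $x$ lies in the shell of $D_j$, it applies to all children of $D_j$. Their total mass is at least $Q_j/2$.
* If $j=N$ and $R/\Lambda\le|x-z|\le2R$, it applies to all the mass of $D_N$.

In both situations, this mass contributes at least $c\kappa_j/\ell_j$ to $\mathbf e\cdot\nabla\Phi(x)$. By (4.7) and the bound for the shell, everything else contributes at most $C(\theta+\sigma^{k-\beta}+s)\kappa_j/\ell_j$ in absolute value. We now fix $n$ large. For all small $\theta$ and all $N$, we then have in both situations
$$\mathbf e\cdot\nabla\Phi(x)\ge c_0\kappa_j/\ell_j. \tag{4.8}$$
By periodicity, this holds in all cells.

*Step 4: the drift.* On the shell of a cell of generation $j<N$ with center $z$, set
$$h(x)=\frac{2\theta}{c_0}\,\ell_j^{-\beta}\,\psi\Big(\frac{x-z}{\ell_j}\Big)\frac{z-x}{|z-x|}.$$
On $B(z,2R)$ with $z\in\mathcal Z$, set $h=h_R(\cdot-z)$. Elsewhere set $h=0$. These sets are disjoint, so $h$ is smooth and (i) holds.

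On the shells, (4.8) gives $h\cdot\nabla\Phi\ge\mu$. On the annuli $R/\Lambda\le|x-z|\le2R$ with $z\in\mathcal Z$, it gives $h\cdot\nabla\Phi\ge0=\mu$. Hence
$$\mathcal L\Phi+h\cdot\nabla\Phi\ge1$$
outside the balls in (iii). Dynkin's formula and (4.6) now yield
$$\mathbb E\tau\le2\|\Phi\|_\infty\le C\theta^{\alpha'/2-1}+C\kappa_0(1-\theta)^N\Lambda^{k-\alpha}. \tag{4.9}$$

It remains to estimate the cost. Since $\beta\alpha'=\alpha$, a shell of generation $j$ contributes $C\theta^{\alpha'}\ell_j^{k-\alpha}$ to $\int|h|^{\alpha'}$. A period contains $n^j$ cells of generation $j$, and
$$a^{-k}n^j\ell_j^{k-\alpha}=(1-\theta)^j/\kappa_0.$$
Summing over $j$ and using (4.2) for the traps, we find that the mean in (ii) is at most
$$C\theta^{\alpha'/2-1}+C\kappa_0^{-1}(1-\theta)^N\Lambda^{2\alpha'}. \tag{4.10}$$

Since $\alpha'>2$, we can fix $\theta$ so that the first terms on the right of (4.9) and in (4.10) are below $\varepsilon/2$. As $N\to\infty$, we have $R\to0$ and $\Lambda=O(N)$. The second terms therefore tend to zero, and a large $N$ finishes the proof. ∎

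### 4.3 Realization by two-layer networks

**Theorem 4.3.** *Let $d\ge3$, $1<\alpha<2$ and $T>0$.*

*(i) There are two-layer ReLU networks $f_m$ of width $m$ such that $f_m\to0$ in $L^{\alpha'}_{\rm loc}$, while for every $x$ the first coordinate of $X_T^{f_m,x}$ tends to $+\infty$ in probability.*

*(ii) For each $x_0$, there are such networks with $f_m\to0$ in $L^p_{\rm loc}$ for all $p<p_*$, while the first coordinate of $X_T^{f_m,x_0}$ tends to $+\infty$ in probability.*

*Proof.* For (i), let $b_j=(v,h)$ be given by Proposition 4.2 with $\varepsilon=1/j$. The period is at most one, so $b_j\to0$ in $L^{\alpha'}_{\rm loc}$. For large $j$ we have $t_R\le T/2$. Markov's inequality, the strong Markov property at $\tau$, and Lemma 4.1 give, for every input,
$$\mathbb P\Big(\int_0^Tv(Z_t)\,dt\ge\frac{R^{\alpha-2}}{2\Lambda^2}\Big)\ge1-\frac2{jT}-\frac C\Lambda.$$
By (4.1), the drifts $b_j$ have the required divergence. For (ii), let $b_j$ be the drifts of Example 1 with $R\to0$, translated to $x_0$.

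In both cases $b_j$ is bounded and Lipschitz. Choose $\varrho_j\ge j$ so that, with probability at least $1-1/j$, all paths $X^{b_j,x}$ with $|x|\le j$ stay in $B(0,\varrho_j)$ up to time $T$. Two-layer ReLU networks are dense in the continuous functions on any compact set [19]. So there is a network $\widetilde b_j$ with
$$\sup_{|x|\le\varrho_j+2}|\widetilde b_j(x)-b_j(x)|\le\frac{e^{-T\operatorname{Lip}(b_j)}}{j(1+T)}.$$
On the event just described, apply Gronwall's inequality until the continuous difference of the two solutions reaches one. It shows that this difference stays below $1/j$ on $[0,T]$. Thus the networks $\widetilde b_j$ inherit both properties of $b_j$. Repeating terms and adding zero neurons produces a sequence indexed by the width. ∎

Theorems 3.7 and 4.3 together give the classification.

**Theorem 4.4.** *Let the noise be rotationally invariant and $\alpha$-stable, with $1<\alpha<2$ and $d\ge3$. Let $T>0$ and $1\le p<\infty$. For a given input, consider the assertion that (2.4) holds for every Lipschitz $f$ and all two-layer ReLU networks with $f_m\to f$ in $L^p_{\rm loc}$.*

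*(i) If the input is random with a density, the assertion is true if and only if $p>\dfrac{\alpha}{\alpha-1}$.*

*(ii) If the input is deterministic, the assertion is true if and only if $p\ge\dfrac{d-1}{\alpha-1}$.*

The theorem also holds for the Skorokhod distance on $[0,T]$ used in [1]. That distance lies between the distance of the terminal values and the uniform distance.

**Remark 3.** For Brownian noise, the endpoint in (i) is $p=2$, and a classical argument shows that it is admissible. After truncation, we may assume that Assumption 1 holds and that the input has a bounded density. The flow of the equation with drift $f$ is bi-Lipschitz, so $X^f_t$ has a bounded density, uniformly for $t\le T$. By Girsanov's theorem, the relative entropy of the law of $X^f$ with respect to that of $X^b$ is
$$\tfrac12\,\mathbb E\int_0^T|u(X^f_t)|^2dt\le C\|u\|_2^2.$$
As $\|u\|_2\to0$, the integral $\int_0^T|u(X_t^f)|dt$ tends to zero in probability. By Pinsker's inequality, so does $\int_0^T|u(X_t^b)|dt$, and (3.1) applies. Thus the endpoint failure in Theorem 4.4(i) occurs for every $\alpha\in(1,2)$ but not for Brownian noise.

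## 5 Conclusions and discussion

We have found exactly which local Lebesgue norms of the drift error guarantee convergence of LDE-Net without a common Lipschitz constant, for rotationally invariant noise in dimension at least three. For instance, one experiment in [1] uses $\alpha=1.5$ and embedding dimension $20$. With $d=20$, the exact conditions are $p>3$ for an input with a density and $p\ge38$ for a fixed input. Mean square accuracy alone is insufficient in both cases.

The Lipschitz hypothesis can nevertheless be weakened considerably. Suppose that, on each compact set, the $L^2$ error is $O(m^{-1/2})$, as in [1], and $\sup|f_m|=O(m^\kappa)$ with $0\le\kappa<(\alpha-1)/(2-\alpha)$. The integral of $|f_m-f|^p$ over that set is then $O(m^{\kappa(p-2)-1})$, which tends to zero for some $p>\alpha'$. So Theorem 3.7(i) applies under a growth condition whose exponent does not involve the dimension. We do not claim that this growth exponent is sharp.

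Several questions remain. We have not treated dimensions one and two, or noise with independent coordinates. We have not estimated the widths of the networks in Theorem 4.3 in terms of their accuracy. The examples show what a small drift error fails to guarantee, and they do not show that a particular training algorithm produces such networks.
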